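# A Smooth Kolmogorov–Arnold Theorem in Law: Exact Two-Block Stochastic Networks for Random Fields with Smooth Positive Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The univariate functions in the Kolmogorov–Arnold theorem cannot in general be chosen smooth, even when the target is entire. We show that this obstruction disappears when the network receives noise and must reproduce a smooth positive conditional density. Let $f(x,y)$ be a strictly positive $C^\infty$ conditional density on $[0,1]^d\times[0,1]^n$, and put $D=d+n$. We construct a Kolmogorov–Arnold network with two blocks (four layers), width at most $6D$, $C^\infty$ edge functions and $n+1$ uniform noise inputs whose output has exactly the density $f(x,\cdot)$ for every $x$. With $C^\infty$ edges, $n$ noise inputs do not suffice in general at any network size, and for $d\ge2$ one block does not suffice with any number of noise inputs. For positive $C^s$ densities with $s>3D-1$, and any finite number of noise inputs, the best edge smoothness that can be guaranteed lies between $(s+1)/D-1$ and $(s+1)/D$. It follows that Gaussian radial-basis-function networks of one fixed shape approximate every positive $C^\infty$ conditional density in the Wasserstein-2 distance faster than any power of the number of basis functions. All results concern the law at each input, not joint laws at several inputs.

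## Highlights

- Every positive $C^\infty$ conditional density on a cube is generated exactly by a fixed number of $C^\infty$ univariate functions, additions and uniform random variables.
- The number $n+1$ of noise variables is optimal. Two blocks are optimal for $d\ge2$.
- For positive $C^s$ densities with $s>3D-1$, enough noise variables bring the edge smoothness within one derivative of the entropy bound.

## 1. Introduction

Kolmogorov–Arnold networks (KANs) place a trainable univariate function on each edge and add the incoming values at each node (Liu et al., 2024). They are motivated by the theorem that every continuous function on $[0,1]^d$ has the form

$$
u(x)=\sum_{q=0}^{2d}\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big) \tag{1}
$$

with continuous $\Phi_q$ and $\phi_{q,p}$ (Kolmogorov, 1957; Arnold, 1957). An exact representation of fixed shape is useful because accuracy can then be improved just by refining the univariate approximations. The resulting rate depends on the smoothness of the edge functions, and the rate of Liu et al. (2024) assumes that a smooth representation exists.

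That assumption fails in general. A counting argument going back to Hilbert (1902) and Ostrowski (1920) gives analytic functions that are not finite superpositions of $C^\infty$ univariate functions and addition. Vitushkin showed that $C^r$ edges, $r\ge1$, cannot represent all $C^s$ functions of $d$ variables when $r>s/d$ (see Vitushkin, 2004). Lack of smoothness is central to the criticism of (1) by Girosi and Poggio (1989), and Samadi et al. (2024) discuss its consequences for KANs. Known positive results retain only part of what one would like. Fridman (1967) obtains Lipschitz inner functions with continuous outer functions. Schmidt-Hieber (2021) transfers regularity to the outer function by using discontinuous inner functions. Song et al. (2025) construct $C^2$ superpositions that are approximate. Dzhenzher (2026) allows a random translation with singular law in the hidden layer, and recovers a deterministic target almost everywhere with a Borel outer function.

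Xia and Shen (2026) stack blocks modeled on (1), with Gaussian radial basis functions (RBFs) on the edges. They also introduce a stochastic version, the hierarchical RBF-SKAN, whose task is to reproduce the law of a random field at each input. They prove universal approximation in an integrated Wasserstein-2 ($W_2$) distance for $W_2$-Lipschitz families of laws. Their proof assigns a subnetwork to each cell of a partition, so the width grows with the accuracy, and it gives no rate. They also ask what additional blocks can achieve. Kratsios (2021) gives other approximation theorems for conditional laws.

Two kinds of exact representation of conditional laws are known. The transform of Rosenblatt (1952), combined with (1), gives a network with continuous edges. The method of Moser (1965) gives regular random maps (Jost et al., 2015), but these are unrestricted multivariate functions.

Here we show that, for smooth positive densities, a stochastic network can be exact, smooth and of fixed shape at the same time. We are not aware of an earlier result of this kind. The contributions are as follows.

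- We represent every positive $C^\infty$ conditional density on a cube with two blocks, $C^\infty$ edges and one more noise variable than the output dimension (Theorem 2.1). The result also holds with the multiplicative noise of Xia and Shen (Corollary 2.1).
- For positive $C^s$ densities with $s>3(d+n)-1$, we determine the attainable edge smoothness to within one derivative when the number of noise variables is unrestricted (Theorem 2.2).
- We prove that the extra noise variable is necessary for $C^\infty$ edges, and that the second block is necessary when $d\ge2$ (Theorem 2.3).
- We derive $W_2$ rates for Gaussian networks of fixed shape from smoothness and positivity of the density alone (Corollary 2.2).

Section 2 states the results and proves the corollaries. Section 3 gives two examples, and Section 4 describes what remains open. The theorems are proved in the appendices.

## 2. Exact representation of random field models by smooth stochastic KANs

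Throughout, $d,n\ge1$, $D=d+n$ and $Z=[0,1]^D$. Points of $Z$ are written $z=(x,y)$, with $x\in[0,1]^d$ and $y\in[0,1]^n$. For noninteger $s$, $C^s$ denotes the Hölder class. "Smooth" means $C^\infty$.

### 2.1. The representation theorem

**Definition 1.** A *positive kernel* is a continuous function $f:Z\to(0,\infty)$ with $\int f(x,y)\,dy=1$ for every $x$. We write $f_x=f(x,\cdot)$.

**Definition 2.** A *layer* is a map $(t_p)_p\mapsto\big(\sum_p\phi_{q,p}(t_p)\big)_q$ between Euclidean spaces. The functions $\phi_{q,p}:\mathbb R\to\mathbb R$ are its *edges*. A *network* is a finite composition of layers, a *block* consists of two consecutive layers, and the *width* is the largest dimension that occurs.

A *stochastic KAN* (SKAN) with $M$ noise variables is a network $F:[0,1]^d\times[0,1]^M\to\mathbb R^n$. It *realizes* $f$ if, for every $x$, the vector $F(x,w)$ has density $f_x$ when $w$ is uniform on $[0,1]^M$.

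All inputs, including the noise, range over a compact set. We may therefore take the edges to be compactly supported, so that each derivative of a smooth edge is bounded.

**Theorem 2.1.** *Every $C^\infty$ positive kernel is realized by a two-block SKAN with $n+1$ noise variables and $C^\infty$ edges. The hidden layers have $3D+4$, $5n+2$ and $6n$ nodes, so the width is at most $6D$.*

The proof is in Appendix A. In the network constructed there, each output of a block with $a$ inputs uses at most $2a+1$ hidden nodes. Both blocks therefore have the form (1) in each component, as in the hierarchical architecture of Xia and Shen.

The idea is that the law of a network averages infinitely many superpositions. Write the noise as $(\omega,\tau)$ with $\omega\in[0,1]^n$. The extra variable $\tau$ selects a frequency level and a direction, and the network displaces $\omega$ by one small ridge function. Radon inversion makes the average effect equal, to first order, to a prescribed change of density. All ridge profiles are stored on shrinking intervals of one univariate function per output. Their rapid decay makes this function smooth at the accumulation point.

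Three difficulties remain. The law depends nonlinearly on the displacement. A smooth network cannot make a discrete choice without passing through intermediate states. Finally, the argument only reaches kernels close to the uniform one. These are handled by an iteration, a gate, and a separate coarse approximation.

Several ingredients are borrowed. Averages of ridge functions appear in Carroll and Dickinson (1989) and Barron (1993). Maiorov and Pinkus (1999) store countably many functions in one activation, on an unbounded domain. The divergence equation comes from Moser (1965), and the treatment of accumulated errors follows the Nash–Moser scheme of Hörmander (1976).

In the RBF-SKAN, the second module sees only products of deterministic features with uniform variables. The theorem remains true under this restriction.

**Corollary 2.1.** *For every $C^\infty$ positive kernel $f$, there are $A>0$ and a two-block network $F$, of width at most $6D$ and with $C^\infty$ edges, such that*

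$$
F\big(e^{Ax_1}w_1,\dots,e^{Ax_d}w_d,\;w_{d+1},\dots,w_{D+1}\big)
$$

*has density $f_x$ for every $x\in[0,1]^d$ when $w$ is uniform on $[0,1]^{D+1}$.*

*Proof.* Extend $f$ smoothly to $x\in[-\sigma,1]^d$, with $\sigma$ small enough to preserve positivity, and renormalize in $y$. Compose each $x_p$ with a smooth map $(-\infty,1]\to[-\sigma,1]$ that is the identity on $[0,1]$ and constant on $(-\infty,-1]$. This extends $f$ to $x\in(-\infty,1]^d$.

For large $A$, the function $\tilde f=\prod_{p=1}^d(1+A^{-1}\partial_{x_p})f$ is positive and normalized. It does not depend on $x_p$ where $x_p\le-1$. If $v$ and $v'$ are bounded, then

$$
\int_0^\infty Ae^{-At}\,(v+A^{-1}v')(x_p-t)\,dt=v(x_p).
$$

Hence $\mathbb E\tilde f(X,y)=f(x,y)$, where $X_p=x_p+A^{-1}\log w_p$.

Apply Theorem 2.1 to $\tilde f$ on $[-2,1]^d\times[0,1]^n$, after an affine change of $x$. Precompose the edges leaving the first $d$ inputs with a smooth function that equals $A^{-1}\log t$ on $[e^{-A},e^A]$ and maps $[0,e^{-A}]$ into $[-2,-1]$. Given $w_1,\dots,w_d$, the output has density $\tilde f(X,\cdot)$. Averaging proves the claim. ∎

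### 2.2. Finite smoothness and optimality of the architecture

For an integer $m\ge1$, put

$$
s_m(r)=(r+1)D-1+\frac{2(D-1)r^2}{m}. \tag{2}
$$

**Theorem 2.2.** *Let $r\ge2$ and $s>0$ be real.*

*(a) If $s>s_m(r)$, every $C^s$ positive kernel is realized by a two-block SKAN with $n+m$ noise variables and $C^r$ edges. The hidden layers have $3D+3+2^{m-1}$, $5n+2$ and $6n$ nodes.*

*(b) If $s<rD-1$, some $C^s$ positive kernel is realized by no SKAN with $C^r$ edges, whatever its depth, width and number of noise variables.*

Let $r^*(s)$ be the supremum of those $r$ for which every $C^s$ positive kernel is realized by some SKAN with $C^r$ edges. Taking $m$ large in (a), we obtain

$$
\frac{s+1}{D}-1\le r^*(s)\le\frac{s+1}{D}\qquad\text{for }s>3D-1. \tag{3}
$$

Part (b) adapts Kolmogorov's entropy proof of Vitushkin's theorem. Thus (3) says that, up to one derivative, entropy is the only obstruction to representation in law.

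**Theorem 2.3.**

*(a) Some real-analytic positive kernel is realized by no SKAN with $C^\infty$ edges and at most $n$ noise variables, whatever its depth and width.*

*(b) If $d\ge2$, some real-analytic positive kernel is realized by no one-block SKAN with $C^\infty$ edges, whatever its width and number of noise variables.*

Theorem 2.2(a) is proved in Appendix A, and the negative statements are proved in Appendix B. Both restrictions in Theorem 2.3 come from smoothness: with continuous edges, Rosenblatt's transform and (1) use one block and $n$ noise variables.

### 2.3. Approximation rates for Gaussian RBF edges

Let $B(t)=e^{-t^2}$. Recall that $W_2$ is the infimum of $(\mathbb E|Y-\hat Y|^2)^{1/2}$ over all couplings of two laws.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.2(a), each edge can be replaced by a linear combination of at most $N$ shifted and scaled copies of $B$, with coefficients bounded independently of $N$, so that the output law $\hat f_x$ satisfies*

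$$
\sup_xW_2(f_x,\hat f_x)\le C_{f,r,m}\Big(\frac{\log N}{N}\Big)^r,\qquad N\ge2.
$$

*For a $C^\infty$ positive kernel, this holds for every $r$ with the single shape of Theorem 2.1. It also holds in the form of Corollary 2.1, with the features replaced in the same way.*

*Proof.* We use a standard deconvolution argument (cf. Hangelbroek and Ron, 2010). Let $\phi$ be a compactly supported $C^r$ edge, and let $\varphi\in C_c^\infty(-1,1)$ equal $1$ near $0$. Define

$$
B_L(t)=\pi^{-1/2}LB(Lt),\qquad \hat v(\lambda)=\hat\phi(\lambda)\,\varphi(\lambda/L)\,e^{\lambda^2/(4L^2)}.
$$

Then $\|v\|_\infty\le C$, $\|\hat v\|_1\le CL$ and $\|\phi-v*B_L\|_\infty\le CL^{-r}$.

Replace the convolution by its Riemann sum with mesh $1/(L\log L)$. For large $L$, Poisson summation bounds the error by

$$
CL\sum_{k\ne0}\exp\big(-(2\pi|k|\log L-1)^2/4\big),
$$

which decays faster than any power of $L$. On a fixed interval, dropping the centers at distance greater than $1$ from it costs $O(e^{-L^2/2})$. There remain $O(L\log L)$ Gaussians with bounded coefficients, so we take $L\asymp N/\log N$.

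Choose the interval to contain all node values with margin $1$. The exact edges are Lipschitz, so the output changes by $O(L^{-r})$ uniformly. Using the same noise in both networks gives the required coupling. ∎

The constants depend on $f$, and for finite $s$ the exponent decreases with $D$. The corollary therefore does not remove the curse of dimensionality on smoothness classes. Ni et al. (2026) study that curse for deterministic spline KANs.

## 3. Examples

**Example 1.** Let $u\in C^\infty([0,1]^d)$ and $M>\|u\|_\infty$. For $n=1$, the kernel $1+M^{-1}u(x)(2y-1)$ has mean $1/2+u(x)/(6M)$. Theorem 2.1 and an affine change of the output give

$$
u(x)=\int_{[0,1]^2}F(x,w)\,dw,
$$

where $F$ is a two-block network with smooth edges and width at most $6(d+1)$. Every smooth function is thus an average of a smooth superposition of fixed shape.

**Example 2.** Let $u:[0,1]^d\to(0,1)^n$ be smooth, and consider the truncated Gaussian regression model

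$$
f(x,y)\propto\exp\big(-|y-u(x)|^2/(2\sigma^2)\big),\qquad y\in[0,1]^n.
$$

For every $\sigma>0$, it is realized with smooth edges and the shape of Theorem 2.1. The limiting law at $\sigma=0$ is the point mass at $u(x)$. Freezing the noise in a network with this law would give a deterministic network for $u$. By Lemma B.1, this is impossible in general with smooth edges when $d\ge2$. Some nondegeneracy assumption is therefore needed in Theorem 2.1.

## 4. Summary and conclusion

Positive $C^\infty$ conditional densities on a cube have exact Kolmogorov–Arnold representations in law with $C^\infty$ edges. Two blocks and $n+1$ uniform noise variables suffice. The noise count is optimal, and so is the block count when $d\ge2$.

We have not closed the gap of one derivative in (3), and the lower estimate uses more noise variables as $r$ approaches its limit. We make no claim about densities that vanish, joint laws at several inputs, or training. Unlike Kolmogorov's inner functions, our inner edges depend on the target. The exact value of $r^*(s)$, and its analogue for a fixed number of noise variables, remain open here.

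## Appendix A. Proof of Theorems 2.1 and 2.2(a)

The two results are proved together, with $m=1$ for Theorem 2.1. The noise is $(\omega,\tau)\in[0,1]^n\times[0,1]^m$. On the event $\tau_1>\mu$, the network produces a coarse approximation (Section A.5). On the event $\tau_1\le\mu$, it corrects the error exactly (Sections A.2–A.4).

### A.1. Notation and two estimates

Fix $\mu\in(0,1)$ and $\eta\in(0,1/16]$. For $j\ge0$, put

$$
Q_j=2^{j^2},\qquad R_j=Q_j^{D-1},\qquad K_j=Q_j^m,\qquad L_j=K_j^{1/(1+\eta)}.
$$

Every quantity of size $e^{O(j)}$, including $L_j/L_{j-1}$, is $L_j^{o(1)}$.

We write $v=O_j(A)$ if $\|v\|_{C^k}\le C_kAL_j^k$ for all integers $k\ge0$. By interpolation, the bound then holds for all real $k\ge0$. The constants may depend on $k,d,n,m,\mu,\eta$, on fixed cutoffs, and on the constants in a hypothesis of the same form. They never depend on $j$, $A$ or $\tau$.

Fix a linear extension operator $\mathcal E$ that is bounded from $C^\sigma(Z)$ to $C^\sigma(\mathbb R^D)$ for every $\sigma\ge0$ and produces functions supported in $[-1,2]^D$. The reflection operator of Seeley (1964), applied one face at a time and followed by a cutoff, has these properties.

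Call $u$ *centered* if $\int u(x,y)\,dy=0$ for all $x$, and put $\Pi u=u-\int u\,dy$. For $V:Z\to\mathbb R^n$, define

$$
T_V(x,\omega)=\big(\omega_i+\omega_i(1-\omega_i)V_i(x,\omega)\big)_{i=1}^n,\qquad
\mathcal DV=-\sum_{i=1}^n\partial_{y_i}\big(y_i(1-y_i)V_i\big).
$$

For $1\le p\le D$, let $\Theta_{j,p}$ be the set of the $K_j^{D-1}$ vectors $\theta\in\mathbb R^D$ with $\theta_p=1$ and all other coordinates in $\{-2+4i/K_j:0\le i<K_j\}$.

**Lemma A.1.** *If $W=O_j(A)$ on $Z$, there are univariate functions $\tilde G_{p,\theta}=O_j(AL_j^{D-1+\eta})$ such that, on $Z$,*

$$
\sum_{p=1}^DK_j^{1-D}\sum_{\theta\in\Theta_{j,p}}\tilde G_{p,\theta}(\theta\cdot z)=W(z)+O_j(AL_j^{-2}).
$$

*Proof.* Replace $W$ by $\mathcal EW$. Choose a smooth partition of unity $\chi_1,\dots,\chi_D$ on $\mathbb R^D\setminus\{0\}$, even and homogeneous of degree zero, with $\chi_p$ supported where $|\xi|_\infty\le\frac32|\xi_p|$.

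In the $p$-th part of the Fourier inversion formula, substitute $\xi=\lambda\theta$ with $\theta_p=1$. The Jacobian is $|\lambda|^{D-1}$, so

$$
W(z)=\sum_p\int_{\{\theta_p=1\}}g_p(\theta,\theta\cdot z)\,d\theta,\qquad
g_p(\theta,t)=(2\pi)^{1-D}\chi_p(\theta)\,|\partial_t|^{D-1}\mathcal R_p(\theta,t).
$$

Here $\mathcal R_p(\theta,t)$ is obtained by substituting $z_p=t-\sum_{p'\ne p}\theta_{p'}z_{p'}$ in $W$ and integrating over the other coordinates.

For $|\theta|_\infty\le2$, the function $\mathcal R_p$ is $O_j(A)$ jointly in $(\theta,t)$ and is supported in a fixed interval of $t$. Up to sign, $|\partial_t|^{D-1}$ is either $\partial_t^{D-1}$ or its composition with the Hilbert transform. It therefore maps $C^{D-1+\eta}$ functions with that support boundedly into $L^\infty$. Since it commutes with derivatives, $g_p=O_j(AL_j^{D-1+\eta})$. The same bound holds for $g_p(\theta,\theta\cdot z)$ jointly in $\theta$ and $z\in Z$.

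Set $\tilde G_{p,\theta}=4^{D-1}g_p(\theta,\cdot)$. The sums in the lemma are then Riemann sums of mesh $4/K_j$. For a smooth function $v$ supported in $[-\frac32,\frac32]^{D-1}$, Poisson summation bounds the quadrature error by $C_NK_j^{-N}\|v\|_{C^N}$ for every $N\ge D$. Applying this to each $z$-derivative gives the error $O_j(AL_j^{D-1+\eta-\eta N})$. Take $N\ge(D+2)/\eta$. ∎

**Lemma A.2.** *Let $V=O_j(\delta/L_j)$. If $\delta\le\delta_0$, where $\delta_0\in(0,1]$ depends only on the implied constants, then each $T_V(x,\cdot)$ is a diffeomorphism of $[0,1]^n$. It sends the uniform law to a density $\rho_V(x,\cdot)$ with*

$$
\rho_V=1+\mathcal DV+O_j(\delta^2).
$$

*Proof.* Write $(x,T_V(x,y))=z+U(z)$. For small $\delta_0$, we have $|V_i|<1$ and $\|\nabla U\|\le1/2$. The first bound shows that $T_V(x,\cdot)$ maps the interior of the cube into itself and each face into itself. The second shows that it is injective with invertible differential. The image of the interior is open and relatively closed in the interior, so the map is onto. Thus

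$$
\rho_V=\big[\det(I+\nabla U)\big]^{-1}\circ(\mathrm{id}+U)^{-1}.
$$

Rescale by putting $\tilde U(z)=L_jU(z/L_j)$ on the convex set $L_jZ$. Every $C^k$ norm of $\tilde U$ is $O(\delta)$. By implicit differentiation, so is every $C^k$ norm of $(\mathrm{id}+\tilde U)^{-1}-\mathrm{id}$. In every $C^k$,

$$
\big[\det(I+\nabla\tilde U)\big]^{-1}=1-\operatorname{div}\tilde U+O(\delta^2).
$$

By the chain rule and the mean value theorem, composition with $(\mathrm{id}+\tilde U)^{-1}$ changes this by $O(\delta^2)$ in every $C^k$. Scale back and use $-\operatorname{div}U=\mathcal DV$. ∎

### A.2. One frequency level

Fix smooth functions $b,\tilde b,\vartheta$ with values in $[0,1]$ such that:

- $b$ and $\tilde b$ have compact support in $(0,1)$, with $b=1$ on $[\frac13,\frac23]$ and $\tilde b=1$ on $\operatorname{supp}b$;
- $\vartheta$ has compact support in $(-\frac12,\frac12)$, and $\vartheta(0)=1$.

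Write $b[J]$ and $\tilde b[J]$ for the affine copies of $b$ and $\tilde b$ on an interval $J$.

Each integer $l\ge1$ is uniquely $l=(j-1)D+p$ with $j\ge1$ and $1\le p\le D$. We call $j$ the *level* of $l$. Let $I_l=[\mu/(l+1),\mu/l]$, and let $J_l$ be its middle third. Divide $J_l$ into $R_j$ equal intervals $J_{l,\nu}$, indexed by $\nu\in\{0,\dots,Q_j-1\}^{D-1}$. Define

$$
\beta_l=\sum_\nu b[J_{l,\nu}],\qquad a_l(\tau)=\vartheta\Big(\sum_{h=1}^m\beta_l(\tau_h)-m\Big).
$$

If $a_l(\tau)\ne0$, each $\tau_h$ lies in $\operatorname{supp}b[J_{l,\nu^h}]$ for a unique $\nu^h$. In particular, the gates $a_l$ have disjoint supports and vanish for $\tau_1\ge\mu$.

For such $\tau$, let $\theta(\tau)$ have $p$-th coordinate $1$, and let its other coordinates be the entries of $-2+4\sum_hQ_j^{-h}\nu^h$. This identifies the tuples $(\nu^1,\dots,\nu^m)$ bijectively with $\Theta_{j,p}$. By translation invariance, every tuple contributes equally to $\bar a_l=\int a_l\,d\tau$. Hence, for any function $v$ on $\Theta_{j,p}$,

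$$
\int a_l(\tau)\,v(\theta(\tau))\,d\tau=\bar a_lK_j^{1-D}\sum_{\theta\in\Theta_{j,p}}v(\theta),\qquad
\bar a_l\ge(|J_l|/3)^m\ge cL_j^{-\eta}. \tag{4}
$$

**Lemma A.3.** *Let $u=O_j(A)$ be centered, with $A\le\delta_0L_j^{-2D-1/2}$ for a sufficiently small $\delta_0>0$ independent of $j$. There are $G_{l,\theta}:\mathbb R\to\mathbb R^n$, with $G_{l,\theta}=O_j(AL_j^{D-1+2\eta})$, such that*

$$
V^j(z,\tau)=\sum_{l\text{ of level }j}a_l(\tau)\,G_{l,\theta(\tau)}\big(\theta(\tau)\cdot z\big) \tag{5}
$$

*satisfies the hypothesis of Lemma A.2 for each $\tau$, and*

$$
\int\big(\rho_{V^j(\cdot,\tau)}-1\big)\,d\tau=u+q,
$$

*where $q$ is centered and $q=O_j(AL_j^{-1/4})$.*

*Proof.* Let $M_i$ denote averaging in $y_i$, and put $u^{(i)}=M_1\cdots M_{i-1}(I-M_i)u$. Then $u=\sum_iu^{(i)}$ and $M_iu^{(i)}=0$. Define

$$
W_i=-\frac1{y_i(1-y_i)}\int_0^{y_i}u^{(i)},
$$

where the integral is in the variable $y_i$. If $\int_0^1v=0$, then

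$$
\frac1{t(1-t)}\int_0^tv=\int_0^1\big[v(\lambda t)-v(1-\lambda(1-t))\big]\,d\lambda.
$$

It follows that $W=O_j(A)$ on the closed cube. Also $\mathcal DW=u$.

Apply Lemma A.1 to each component of $W$, and set $G_{l,\theta}=\tilde G_{p,\theta}/\bar a_l$. By (4), these functions have the stated size, and

$$
\int V^j\,d\tau=W+O_j(AL_j^{-2}).
$$

Lemma A.2 applies with $\delta=AL_j^{D+2\eta}\le\delta_0$. Since $\eta\le1/16$, we have $\delta^2\le AL_j^{-1/4}$. Integrating its expansion in $\tau$ gives $q=O_j(AL_j^{-1})+O_j(AL_j^{-1/4})$. Finally, $q$ is centered because $u$ and each $\rho_V-1$ are. ∎

### A.3. Exact correction of a small error

**Lemma A.4.** *There is $\varepsilon_0=\varepsilon_0(d,n,m,\mu,\eta)>0$ with the following property. If $e$ is centered and $\|e\|_{C^{2D+1}}\le\varepsilon_0$, there are fields $V^j$ as in Lemma A.3, with amplitudes $A_j$, such that $V=\sum_{j\ge1}V^j$ satisfies*

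$$
\int\rho_{V(\cdot,\tau)}\,d\tau=1+e.
$$

*Moreover, for every $\sigma>0$ such that $e\in C^\sigma$,*

$$
A_j\le C_\sigma\|e\|_{C^\sigma}L_{j-1}^{-\sigma}. \tag{6}
$$

*Proof.* Fix $\varphi\in C_c^\infty(\mathbb R^D)$ equal to $1$ near $0$. For $j\ge1$, let $P_j$ be the Fourier multiplier $\varphi(\xi/L_j)$, and put $P_0=0$. These operators are uniformly bounded on $L^\infty$, and $\|v-P_jv\|_\infty\le C_\sigma L_j^{-\sigma}\|v\|_{C^\sigma}$.

Start with $q_0=0$ and $E_0=\mathcal Ee$. Given the earlier levels, define

$$
E_j=\mathcal E\Big(e-\sum_{i<j}q_i\Big),\quad v_j=P_jE_j-P_{j-1}E_{j-1},\quad A_j=\|v_j\|_\infty,\quad u_j=\Pi(v_j|_Z).
$$

The function $v_j$ is band-limited to frequencies $O(L_j)$. Bernstein's inequality therefore gives $u_j=O_j(A_j)$, with constants independent of $e$ and of the earlier steps. If

$$
A_j\le\delta_0L_j^{-2D-1/2}, \tag{7}
$$

we apply Lemma A.3 to $u_j$ and obtain $V^j$ and $q_j$.

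Suppose that all levels $i<j$ have been constructed. The identity $v_j=(P_j-P_{j-1})E_{j-1}-P_j\mathcal Eq_{j-1}$ gives

$$
A_j\le C_\sigma L_{j-1}^{-\sigma}\Big(\|e\|_{C^\sigma}+\sum_{1\le i<j}L_i^{\sigma-1/4}A_i\Big).
$$

With $B_j=L_{j-1}^\sigma A_j$, this reads

$$
B_j\le C_\sigma\|e\|_{C^\sigma}+C_\sigma\sum_{1\le i<j}(L_i/L_{i-1})^\sigma L_i^{-1/4}B_i.
$$

The coefficients are summable for each $\sigma$, so the discrete Gronwall inequality gives (6) at level $j$. Taking $\sigma=2D+1$ yields $A_j\le C\varepsilon_0L_j^{-2D-1/2}$, with $C$ independent of $j$. Thus (7) holds if $\varepsilon_0$ is small, and the construction continues for all $j$.

By (6), the series $\sum q_i$ converges in $C^{2D+1}$. Telescoping gives, uniformly on $Z$,

$$
\sum_{i\le j}u_i=\Pi(P_jE_j|_Z)\longrightarrow e-\sum_iq_i.
$$

Hence $\sum_j(u_j+q_j)=e$. For each $\tau$, at most one $V^j(\cdot,\tau)$ is nonzero, and the densities $\rho_{V(\cdot,\tau)}$ are uniformly bounded. Therefore

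$$
\int(\rho_{V(\cdot,\tau)}-1)\,d\tau=\sum_j(u_j+q_j)=e.\qquad∎
$$

### A.4. Storing all levels in finitely many univariate functions

**Lemma A.5.** *Let $e$ and $V$ be as in Lemma A.4. Suppose that $e\in C^s$ and*

$$
s/(1+\eta)>s_m(r)+2\eta. \tag{8}
$$

*Then $V(z,\tau)=a(\tau)\Phi(\psi(z,\tau))$, where*

$$
a(\tau)=\Lambda\Big(\sum_{h=1}^m\alpha(\tau_h)\Big)\prod_{h=1}^mg(\tau_h),\qquad
\psi(z,\tau)=\sum_{h=1}^m\psi_{h0}(\tau_h)+\sum_{p=1}^Dz_p\sum_{h=1}^m\psi_{hp}(\tau_h), \tag{9}
$$

*and the univariate functions $\Lambda,\alpha,g,\psi_{hp},\Phi_1,\dots,\Phi_n$ are $C^r$. If $e\in C^\infty$, they can all be chosen $C^\infty$.*

*Proof.* We use numbers $r_j\ge0$, to be chosen at the end. For $l$ of level $j$, put

$$
c_l=(4m)^{-l},\qquad \epsilon_l=R_j^{-r_j},\qquad \kappa_l=c_l(c_l\epsilon_l)^{r_j},\qquad \Delta_l=\frac{c_l\epsilon_l}{12DK_j^{D-1}}.
$$

*The gate.* Define

$$
g=\sum_lc_l\,b[I_l],\qquad \alpha=\sum_lc_l\big(\tilde b[I_l]+\epsilon_l\beta_l\big),\qquad
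\Lambda(t)=\sum_l\kappa_l\,\vartheta\Big(\frac{t-mc_l}{c_l\epsilon_l}-m\Big).
$$

We claim that

$$
a=\sum_l\kappa_lc_l^m\,a_l. \tag{10}
$$

Fix $l$ and consider the contribution of the $l$-th term of $\Lambda$. If all $\tau_h$ lie in $\operatorname{supp}b[I_l]$, the factor $\vartheta$ equals $a_l(\tau)$. When this is nonzero, all $\tau_h$ lie in $J_l$, where $g=c_l$. The contribution is then the one in (10).

In all other cases $a_l(\tau)=0$, and we must show that the contribution vanishes. We may assume $\prod_hg(\tau_h)\ne0$. Then $\tau_h\in\operatorname{supp}b[I_{l_h}]$, with the $l_h$ not all equal to $l$. If some $l_h<l$, then $\sum_h\alpha(\tau_h)\ge4mc_l$, and the argument of $\vartheta$ is at least $2m$. Otherwise all $l_h\ge l$ and some $l_h>l$, so

$$
\sum_h\alpha(\tau_h)\le(m-1)c_l(1+\epsilon_l)+c_l/2,
$$

and the argument is at most $-1$. This proves (10).

*The address.* Number the indices $\nu$ by $[\nu]\in\{0,\dots,R_j-1\}$. Then $N(\theta)=\sum_h[\nu^h]R_j^{h-1}$ numbers the directions belonging to $l$ from $0$ to $K_j^{D-1}-1$. We arrange that

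$$
\psi(z,\tau)=c_l+\Delta_l\big(6DN(\theta(\tau))+\theta(\tau)\cdot z\big)\qquad\text{whenever }a_l(\tau)\ne0. \tag{11}
$$

The number $6D\Delta_lN(\theta)$ and the $D$ coordinates of $\Delta_l\theta$ are additive in the digits. They can be written as $\sum_ht_{hp'}(l,\nu^h)$, for $p'=0$ and $p'=1,\dots,D$ respectively, with $|t_{hp'}(l,\nu)|\le c_l\epsilon_l$. Constant terms are assigned to $h=1$. Set

$$
\psi_{hp'}=\sum_l\sum_\nu t_{hp'}(l,\nu)\,\tilde b[J_{l,\nu}],
$$

and then add $g$ to $\psi_{10}$. Since $\tilde b=1$ on $\operatorname{supp}b$, this gives (11).

*The table.* Fix $\chi\in C_c^\infty(-3D,3D)$ equal to $1$ on $[-2D,2D]$. Define

$$
\Phi\big(c_l+\Delta_l(6DN(\theta)+t)\big)=\frac{\chi(t)\,G_{l,\theta}(t)}{\kappa_lc_l^m},\qquad |t|<3D,
$$

and put $\Phi=0$ elsewhere. For fixed $l$, these intervals are disjoint and lie in $(3c_l/4,3c_l/2)$. The latter intervals are disjoint for different $l$, so $\Phi$ is well defined. Since $|\theta\cdot z|\le2D$, equations (5), (10) and (11) give $V=a\,\Phi(\psi)$.

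*Smoothness.* Each function above is a series over $l$ of smooth terms. Let $0\le k\le r_j$. The $l$-th terms of $g$, $\alpha$ and $\psi_{hp'}$ have $C^k$ norm at most

$$
C_kc_ll^{2k}(1+\epsilon_lR_j^k)\le2C_kc_ll^{2k}.
$$

The $l$-th term of $\Lambda$ has $C^k$ norm at most $C_k\kappa_l(c_l\epsilon_l)^{-k}\le C_kc_l$. These bounds are summable in $l$.

The $l$-th term of $\Phi$ has $C^k$ norm at most

$$
C_k\frac{A_jL_j^{D-1+2\eta}}{\kappa_lc_l^m}\Big(\frac{L_j}{\Delta_l}\Big)^k
\le C_k'A_j\,c_l^{-m-1-2r_j}\,\epsilon_l^{-2r_j}K_j^{Dr_j+D-1+2\eta}
\le C_k'\,\mathcal M_j(r_j),
$$

where

$$
\mathcal M_j(r)=A_j\,(4m)^{jD(m+1+2r)}K_j^{s_m(r)+2\eta}.
$$

Here we used $L_j\le K_j$, $l\le jD$ and $\epsilon_l^{-2r_j}=K_j^{2(D-1)r_j^2/m}$. The constants do not depend on the choice of the $r_j$.

By (6), $A_j\le K_j^{-s/(1+\eta)+o(1)}$. Under (8), it follows that $\mathcal M_j(r)\le2^{-j}$ for all large $j$. Taking $r_j=r$ makes every series converge in $C^r$.

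If $e\in C^\infty$, then (6) holds for all $\sigma$. For each fixed $r$, we therefore have $\mathcal M_j(r)\le2^{-j}$ for large $j$. Choose $r_j\to\infty$ so slowly that $\mathcal M_j(r_j)\le2^{-j}$ for large $j$. Every series then converges in every $C^k$. ∎

### A.5. A coarse approximation of fixed shape

For a univariate function $H$, put

$$
S(\omega,t)=\omega+H(t+\omega)-(1-\omega)H(t)-\omega H(t+1),\qquad\omega\in[0,1],\ t\in\mathbb R.
$$

**Lemma A.6.** *Let $k\ge0$ be an integer, let $f_*$ be a $C^k$ positive kernel, and let $\varepsilon>0$. There are smooth univariate functions $H,\Gamma_i,\gamma_p,\xi_p$ such that the map*

$$
F^0_i=S\big(\omega_i,\Gamma_i(\zeta)\big),\qquad \zeta=\xi_0(\tau_1)+\sum_{p=1}^d\gamma_p\big(x_p+\xi_p(\tau_1)\big), \tag{12}
$$

*equals $\omega$ for $\tau_1\le\mu$. Conditionally on $\tau_1>\mu$, it has a density $f_0\in C^\infty(Z)$ with $\|f_0-f_*\|_{C^k}<\varepsilon$.*

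*Proof.* We make finitely many approximations, each with arbitrarily small error in $C^k(Z)$.

*Step 1: a finite mixture.* Approximate $f_*$ by a polynomial and divide by its $y$-integral. We may thus assume that $f_*$ is smooth, positive and normalized for $x$ in a closed cube $X$ whose interior contains $[0,1]^d$.

Bernstein polynomials of a smooth function converge together with all derivatives (Lorentz, 1953). Apply this in each $y_i$ to the distribution function of $f_*(x,\cdot)$, and differentiate once in each $y_i$. We obtain an approximation

$$
f_1(x,y)=\sum_{I\in\{0,\dots,N\}^n}\pi_I(x)\prod_{i=1}^n\varrho_{I_i}(y_i).
$$

The $\pi_I(x)$ are the masses that $f_*(x,\cdot)$ gives to the grid cells of side $1/(N+1)$, and the $\varrho_\iota$ are polynomial beta densities. Mixing each $\varrho_\iota$ with a small amount of the uniform density makes it strictly positive.

*Step 2: one family of diffeomorphisms.* Let $S_\iota$ be the quantile function of $\varrho_\iota$, and choose $\sigma>0$ with $S_\iota'\ge2\sigma$ for all $\iota$. Extend $S_\iota'-\sigma$ from $[0,1]$ to a smooth function $\phi_\iota\ge0$, supported in $(-1,2)$ and with integral less than $1$. Choose $H$ with

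$$
H'(t)=\sum_{\iota=0}^N\phi_\iota(t-4\iota-2).
$$

An interval of length one meets the support of at most one summand. Hence, for every real $t$,

$$
\partial_\omega S(\omega,t)=1+H'(t+\omega)-\int_t^{t+1}H'>0,\qquad S(0,t)=0,\qquad S(1,t)=1.
$$

Moreover, $S(\omega,0)=\omega$ and $S(\cdot,4\iota+2)=S_\iota$. For $t\in\mathbb R^n$, the vector $(S(\omega_i,t_i))_i$ therefore has a density $\varrho(y,t)$ that is smooth on $[0,1]^n\times\mathbb R^n$.

*Step 3: selecting a component.* For $x\in X$, divide $[0,1]$ into consecutive intervals of lengths $\pi_I(x)$. Put $t^*(x_0,x)=(4I_i+2)_i$ when $x_0$ lies in the interval with index $I$. Let $\chi$ be a smooth probability density on $\mathbb R^d$ supported near $0$. For bounded measurable $t:[0,1]\times X\to\mathbb R^n$, define

$$
f[t](x,y)=\int\!\!\int_0^1\chi(\xi)\,\varrho\big(y,t(x_0,x+\xi)\big)\,dx_0\,d\xi.
$$

The function $f[t^*]$ is a mollification of $f_1$ in $x$. Fix $\chi$ so that it is close to $f_1$ in $C^k$. All $x$-derivatives can be moved onto $\chi$. On uniformly bounded sets, the map $t\mapsto f[t]$ is therefore continuous from $L^1$ to $C^k(Z)$.

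Approximate $t^*$ in $L^1$ by its averages on a grid with $M$ intervals per coordinate. For $0\le p\le d$, choose a smooth bounded $\gamma_p$ that equals $iM^p$ on the $i$-th interval, $0\le i<M$, except very near its endpoints. Outside a set of small measure, $\sum_p\gamma_p(x_p)$ is a nonnegative integer that identifies the cell.

Choose a smooth $\Gamma:\mathbb R\to\mathbb R^n$ that takes the cell averages at these integers, is bounded by $\|t^*\|_\infty$, and vanishes on $(-\infty,-1]$. We may then replace $t^*$ by $t=\Gamma\big(\sum_{p=0}^d\gamma_p(x_p)\big)$.

*Step 4: one noise variable.* For a compactly supported probability measure $\lambda$ on $\mathbb R^{d+1}$, we now have

$$
f[t](x,y)=\int\varrho\Big(y,\Gamma\Big(\xi_0+\sum_{p=1}^d\gamma_p(x_p+\xi_p)\Big)\Big)\,d\lambda(\xi_0,\dots,\xi_d).
$$

The integrand is smooth, so it depends continuously on $(\xi_0,\dots,\xi_d)$ as an element of $C^k(Z)$. We may therefore replace $\lambda$ by a finitely supported probability measure.

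Take a smooth curve $(\xi_0,\dots,\xi_d)(\tau_1)$ that is constant for $\tau_1\le\mu$, with $\xi_0$ so negative there that $\Gamma(\zeta)=0$. On $[\mu,1]$, let it rest at each atom for nearly the corresponding fraction of time. Let it travel between these points inside a fixed compact set, in an arbitrarily short total time. The resulting density $f_0$ is smooth and arbitrarily close to $f_*$ in $C^k$. For $\tau_1\le\mu$, we have $F_i^0=S(\omega_i,0)=\omega_i$. ∎

### A.6. Completion of the proof

For Theorem 2.2(a), choose $\eta$ small enough for (8). Since $r\ge2$ and $D\ge2$, we have $s>3D-1\ge2D+1$. For Theorem 2.1, take $\eta=1/16$.

Choose $0<\mu<\min f$, so that $f_*=(f-\mu)/(1-\mu)$ is a positive kernel. Take $\varepsilon_0$ from Lemma A.4, and apply Lemma A.6 with $k=2D+1$ and $\varepsilon=\varepsilon_0$. The error

$$
e=(1-\mu)(f_*-f_0)
$$

is centered, is as smooth as $f$, and satisfies $\|e\|_{C^{2D+1}}\le\varepsilon_0$. Apply Lemmas A.4 and A.5, and define

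$$
F_i(x,\omega,\tau)=S\big(\omega_i,\Gamma_i(\zeta)\big)+\omega_i(1-\omega_i)\,a(\tau)\,\Phi_i\big(\psi(x,\omega,\tau)\big). \tag{13}
$$

For $\tau_1\le\mu$ this is $T_{V(\cdot,\tau)}$, and for $\tau_1>\mu$ it is $F^0$. Since $V=0$ on the latter set, the density of $F$ at every $x$ is

$$
\int_{\{\tau_1\le\mu\}}\rho_{V(\cdot,\tau)}\,d\tau+(1-\mu)f_0=\mu+e+(1-\mu)f_0=f.
$$

It remains to compute (13) in four layers. Products are obtained from the polarization identity

$$
t_1\cdots t_k=\frac1{2^{k-1}k!}\sum_{\sigma_2,\dots,\sigma_k=\pm1}\sigma_2\cdots\sigma_k\,(t_1+\sigma_2t_2+\dots+\sigma_kt_k)^k.
$$

With $z=(x,\omega)$, use the following nodes.

1. The first layer has $3D+3+2^{m-1}$ nodes:
$$
\omega_i,\quad x_p+\xi_p(\tau_1),\quad \xi_0(\tau_1),\quad z_p\pm\sum_h\psi_{hp}(\tau_h),\quad \sum_h\psi_{h0}(\tau_h),\quad \sum_h\alpha(\tau_h),\quad g(\tau_1)\pm\dots\pm g(\tau_m).
$$

2. The second layer has $5n+2$ nodes:
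$$
\zeta,\quad\psi,\quad\omega_i,\quad \omega_i(1-\omega_i)\pm\Lambda\Big(\sum_h\alpha(\tau_h)\Big)\pm\prod_hg(\tau_h).
$$

3. With $t_i=\Gamma_i(\zeta)$, the third layer has $6n$ nodes:
$$
\omega_i+t_i,\quad \omega_i-H(t_i),\quad \omega_i\pm\big(H(t_i)-H(t_i+1)\big),\quad \omega_i(1-\omega_i)a(\tau)\pm\Phi_i(\psi).
$$

4. The fourth layer gives the outputs:
$$
F_i=H(\omega_i+t_i)+\big(\omega_i-H(t_i)\big)+\omega_i\big(H(t_i)-H(t_i+1)\big)+\omega_i(1-\omega_i)a(\tau)\Phi_i(\psi).
$$

By (9), (12) and polarization, each node is a sum of univariate functions of the preceding nodes. The edges are $C^r$ in Theorem 2.2(a) and $C^\infty$ in Theorem 2.1. This proves both results. ∎

## Appendix B. Proof of Theorems 2.2(b) and 2.3

### B.1. Proof of Theorem 2.2(b)

The set $\mathcal X$ of $C^s$ positive kernels is open in a closed affine subspace of $C^s(Z)$, so it is a Baire space. Let $\mathcal X_M$ consist of the kernels realized by a SKAN with at most $M$ edges, each supported in $[-M,M]$ and of $C^r$ norm at most $M$.

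Suppose that every kernel in $\mathcal X$ is realized with $C^r$ edges. Then $\mathcal X=\bigcup_M\mathcal X_M$, so some $\mathcal X_M$ is dense in a ball of $\mathcal X$. Let $f_*$ be its center.

A bounded subset of $C^r[-M,M]$ can be covered by $\exp(C\varepsilon^{-1/r})$ uniform balls of radius $\varepsilon\le1$ (Kolmogorov and Tikhomirov, 1959). There are finitely many shapes with at most $M$ edges, and the edges are uniformly Lipschitz. The networks defining $\mathcal X_M$ thus fall into at most $\exp(C'\varepsilon^{-1/r})$ classes, such that two networks in one class have the same shape and differ uniformly by at most $\varepsilon$.

Fix a nonzero centered $\chi\in C_c^\infty((0,1)^D)$. Let $\chi_I$ be its copies, with the same height, on the $K^D$ grid cubes of side $1/K$. For large $K$, the Gilbert–Varshamov bound gives at least $2^{K^D/8}$ words $\sigma\in\{0,1\}^{K^D}$ with pairwise Hamming distance at least $K^D/8$. Put $v_\sigma=\sum_I\sigma_I\chi_I$.

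For a small $c>0$ independent of $K$, all kernels $f_*+cK^{-s}v_\sigma$ lie in the ball. Choose $f_\sigma\in\mathcal X_M$ sufficiently close to them, realized by networks $F_\sigma$. Suppose that $F_\sigma$ and $F_{\sigma'}$ lie in one class, with $\sigma\ne\sigma'$. The test function $v=v_\sigma-v_{\sigma'}$ has Lipschitz constant $O(K)$, so

$$
c'K^{-s}\le\int_Zv\,(f_\sigma-f_{\sigma'})=\iint\big[v(x,F_\sigma(x,w))-v(x,F_{\sigma'}(x,w))\big]\,dw\,dx\le CK\varepsilon.
$$

This is impossible when $\varepsilon=c''K^{-s-1}$ with $c''$ small. The networks $F_\sigma$ then lie in distinct classes, and so $K^D\le C''K^{(s+1)/r}$ for all large $K$. This contradicts $s<rD-1$. ∎

### B.2. Proof of Theorem 2.3

We use the following form of Hilbert's counting argument.

**Lemma B.1.** *(i) For a network with $E$ smooth edges, the partial derivatives of order at most $k$ at any given point generate a field of transcendence degree at most $E(k+1)$ over $\mathbb Q$.*

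*(ii) In every dimension there is a real entire function $u$, arbitrarily small on the unit cube, whose partial derivatives at almost every point are algebraically independent over $\mathbb Q$. In dimension at least two, no network with smooth edges equals $u$ on the cube.*

*Proof.* By the chain rule, the derivatives in (i) are polynomials with integer coefficients in the numbers $\phi^{(i)}(t_\phi)$, $0\le i\le k$. Here $\phi$ runs over the edges, and $t_\phi$ is the input of that edge.

For (ii), take $u(z)=\sum_\alpha u_\alpha z^\alpha/\alpha!$, with uniformly small and algebraically independent real coefficients. A nonzero rational polynomial in finitely many derivatives of $u$ is an analytic function that does not vanish at $0$. Its zero set is therefore null, and there are only countably many such polynomials. In dimension at least two, the number of derivatives of order at most $k$ grows at least quadratically. The last assertion now follows from (i). ∎

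*Proof of Theorem 2.3(a).* Take $u$ from Lemma B.1 in dimension $D$, small enough that $f=1+\Pi u$ is positive. Suppose that a SKAN $F$ with smooth edges and at most $n$ noise variables realizes $f$. By adding unused inputs, we may assume that it has exactly $n$. Let $E$ be its number of edges.

The smooth map $G(x,w)=(x,F(x,w))$ sends Lebesgue measure on $Z$ to $f\,dz$. By Sard's theorem, its critical values together with $G(\partial Z)$ form a compact null set. Choose an interior point $z_0$ of $Z$ outside this set at which the derivatives of $u$ are algebraically independent.

By compactness and the inverse function theorem, $z_0$ has finitely many preimages, say $M$. The corresponding local inverses $G_1^{-1},\dots,G_M^{-1}$ account for all preimages of nearby points. Near $z_0$,

$$
f=\sum_{i=1}^M\big|\det\nabla G_i^{-1}\big|,
$$

since both sides are continuous and agree almost everywhere.

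The derivatives of $f$ of order at most $k$ at $z_0$ are thus rational functions over $\mathbb Q$ of the derivatives of $F$ of order at most $k+1$ at the $M$ preimages. By Lemma B.1(i), their transcendence degree is at most $ME(k+2)$.

On the other hand, every derivative of $f$ that involves $\partial_{y_1}$ equals the same derivative of $u$. These give $\binom{k-1+D}{D}$ algebraically independent numbers. Since $D\ge2$, this is a contradiction for large $k$. ∎

*Proof of Theorem 2.3(b).* Take $u$ from Lemma B.1 in dimension $d\ge2$, with $|u|<1$ on the cube, and put $f(x,y)=1+u(x)(2y_1-1)$. The first output of a one-block SKAN has the form

$$
F_1(x,w)=\sum_q\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)+\zeta_q(w)\Big)
$$

with bounded $\zeta_q$. If the edges are smooth, so is $\bar\Phi_q(t)=\mathbb E\,\Phi_q(t+\zeta_q(w))$. If $F$ realized $f$, taking expectations would give

$$
\frac12+\frac{u(x)}6=\sum_q\bar\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big).
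$$

Then $u$ would be a network with smooth edges, contrary to Lemma B.1(ii). ∎
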